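# Split equilibrium problems built from finitely many quadratics: dimension-free algorithms without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

He introduced the split equilibrium problem (SEP), solved it under the Blum–Oettli conditions (A1)–(A4), and asked for methods that work without them. We give such a method in real Hilbert spaces for problems built from $m$ quadratic functions. The bifunctions may be arbitrary Lipschitz functions of indefinite quadratics. The sets are bounded and are defined by strictly feasible convex quadratic inequalities.

For normalized data and a fixed margin of strict feasibility, the residual can be minimized within $\varepsilon$ by $\exp(\varepsilon^{-O(m)})$ operator products and approximate eigenvector computations, followed by a finite search. Neither step depends on the dimension. For deterministic algorithms, $m\ge 11$ and small $\varepsilon$, this bound is sharp up to the constant in $O(m)$, even when (A1)–(A3) hold. Condition (A4) alone makes the cost polynomial in $1/\varepsilon$ for fixed $m$.

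The main tool is a reduction theorem for any number of alternating infima and suprema over balls. Its cost is doubly exponential in a power of $1/\varepsilon$ for every fixed number $d\ge3$ of blocks, and this is unavoidable for deterministic algorithms. In $\mathbb R^n$, with all other parameters fixed, randomized versions use $O(\log n)$ matrix–vector products.

**MSC:** 47J25; 90C26; 90C47; 65K10

**Keywords:** split equilibrium problem; nonmonotone bifunction; quadratic map; oracle complexity

## 1 Introduction

All spaces in this paper are real Hilbert spaces, and $B_X$ is the closed unit ball of $X$. Lipschitz constants of functions on $\mathbb R^m$ refer to the maximum norm. Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend only on $d$.

Let $C\subset H_1$ and $K\subset H_2$ be closed convex sets, $A:H_1\to H_2$ a bounded linear operator, and $f,g$ bifunctions on $C,K$. The split equilibrium problem (SEP) of He [1] asks for

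$$x\in C\quad\text{with}\quad f(x,y)\ge0\quad\forall y\in C, \tag{1.1}$$

such that

$$u=Ax\in K\quad\text{and}\quad g(u,v)\ge0\quad\forall v\in K. \tag{1.2}$$

We write $\Omega$ for its solution set. Related split problems appear in [3, 4].

He's algorithms require the four conditions of Blum and Oettli [2] for both bifunctions:

- (A1) vanishing on the diagonal;
- (A2) monotonicity, that is, $f(x,y)+f(y,x)\le0$;
- (A3) upper hemicontinuity in the first variable;
- (A4) convexity and lower semicontinuity in the second variable.

The paper [1] ends with two examples outside these conditions and calls for new methods. Later algorithms, such as [5, 6], weaken (A2) to pseudomonotonicity but keep (A4).

Both of He's examples are polynomial of degree at most two. We show that this structure can replace all four conditions. Call
$$q(z)=\langle Sz,z\rangle+\langle a,z\rangle+\gamma$$
a *normalized quadratic* if $S=S^*$, $\|S\|\le1$ and $\|a\|\le1$. It is a *form* if $a=0$ and $\gamma=0$. Our assumptions are the following.

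**(Q1)** $\|A\|\le1$, and $C,K$ lie in the balls of radius $1/2$ about the origin. Each set is defined by finitely many inequalities $c_j\le0$, where the $c_j$ are convex normalized quadratics. For each set we are given a point at which all its $c_j$ are at most $-\sigma$, where $0<\sigma\le1$.

**(Q2)** Each of $f,g$ is a given $1$-Lipschitz function of finitely many normalized quadratics in its pair of variables.

We let $m$ be the total number of quadratics in (Q1) and (Q2). The normalizations can be arranged by scaling. For $(x,u)\in C\times K$ define

$$\mathcal R(x,u)=\max\Big\{\|Ax-u\|^2,\ \sup_{y\in C}\big(-f(x,y)\big),\ \sup_{v\in K}\big(-g(u,v)\big)\Big\},\qquad \mathcal R_*=\inf_{C\times K}\mathcal R. \tag{1.3}$$

Then $\mathcal R(x,u)=0$ exactly when $x\in\Omega$ and $u=Ax$.

**Example 1.1** After scaling, (Q2) holds for the Nash–Cournot bifunction $\langle P_1x+P_2y+a,\,y-x\rangle$ with arbitrary bounded operators $P_1,P_2$. This includes every affine variational inequality. The class (Q2) is closed under finite minima, so it also covers the finite families of bifunctions considered in [1].

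**Example 1.2** For $f(x,y)=\langle Sx,x\rangle-\langle Sy,y\rangle$ on a ball, problem (1.1) is the maximization of a quadratic form. Any method for our class must therefore compute approximate top eigenvectors. We use this computation as a basic step, in the place that resolvents occupy in [1].

We measure cost by operator products and approximate eigenvector computations, as defined in Section 2. Our results are as follows.

1. Under (Q1) and (Q2), a point with $\mathcal R\le\mathcal R_*+\varepsilon$ can be found at cost $\exp((\sigma\varepsilon)^{-O(m)})$ in any dimension (Theorem 3.2).
2. If (A4) also holds, the cost is $(m/\sigma\varepsilon)^{O(m^2)}$ (Theorem 3.3).
3. If only (A1)–(A3) are added, deterministic algorithms still need cost $\exp(\varepsilon^{-cm})$ for $m\ge11$ and small $\varepsilon$ (Theorem 3.4).
4. A Lipschitz function of $m$ quadratics under $d$ alternating infima and suprema over balls can be evaluated approximately at a cost independent of the dimension. For fixed $m\ge11$, the optimal deterministic cost is at most polynomial in $1/\varepsilon$ for $d=1$. It is exponential in a power of $1/\varepsilon$ for $d=2$, and doubly exponential for every fixed $d\ge3$ (Theorems 3.1 and 3.4).

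The closest earlier results concern a single existential quantifier. Systems with a fixed number of quadratics can be solved in time polynomial in the dimension, with an exponent that grows with that number [7–9]. Those algorithms depend far better on the accuracy than ours. Nearly linear time is known for one quadratic constraint [10, 11]. Polynomial variational inequalities over polytopes given by their vertices admit quasi-polynomial algorithms [12].

The new difficulty in (1.1) is the quantifier "for all $y$". Without (A4) it ranges over a nonconvex problem that may have a duality gap. We show that it can nevertheless be eliminated approximately, in terms of a number of quadratics in $x$ that does not depend on the dimension. We know of no earlier algorithm with dimension-free cost for this class.

**Remark 1.1** Several ideas are borrowed. The orthogonal summation in Lemma 2.3 comes from the theory of joint numerical ranges [13, 14], and its greedy step is Blackwell's [15]. Lemma 2.4 uses a partial Shor relaxation and the Krylov approximation of trust-region problems (see [16]). Theorem 3.1 is proved by an Ehrenfeucht–Fraïssé argument. Qualitative quantifier elimination for Hilbert spaces with operators is known in continuous logic [17], and there is an analogy with first-order logic on graphs of bounded degree [18, 19]. Lemma 2.5 adapts the history vectors of Feynman and Kitaev [20].

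## 2 Preliminaries

The *data operators* are $A$ and the operators $S$ of the given quadratics. All other data are known. An algorithm may make two kinds of calls.

- A *product* applies a data operator or its adjoint to a vector. It costs one.
- A *Rayleigh call* takes a tolerance $\eta>0$ and a self-adjoint operator $T$ on a finite direct sum $X$ of the given spaces. It returns $v\in B_X$ with
$$\langle Tv,v\rangle\ge\sup_{w\in B_X}\langle Tw,w\rangle-\eta. \tag{2.1}$$
Here $T$ is formed by compositions and linear combinations from the data operators, their adjoints, coordinate projections and inclusions, and known operators of finite rank. The call costs as many products as one application of $T$, and at least one.

Computation with known vectors is not charged. An algorithm must work for all admissible answers. In finite dimension, the following result removes the need for Rayleigh calls.

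**Lemma 2.1** (see [21]) *Let $T$ be a symmetric $n\times n$ matrix with $\|T\|\le1$, and let $0<\eta,\omega\le1/2$. The power method for $I+T$ with a random start uses $O(\eta^{-1}\log(n/\eta\omega))$ applications of $T$ and, with probability at least $1-\omega$, gives a unit vector $v$ with $\langle Tv,v\rangle\ge\lambda_{\max}(T)-\eta$.*

Either this vector or $0$ satisfies (2.1).

We next record an exact penalty. Let $D=\{z:c_j(z)\le0\ \forall j\}\subset B_X$, where the $c_j$ are convex and $c_j(z^\circ)\le-\sigma$. For $z\in B_X$ put
$$c^+(z)=\max\{0,\max_jc_j(z)\},\qquad \hat z=\frac{\sigma z+c^+(z)z^\circ}{\sigma+c^+(z)},\qquad \pi_D(z)=\frac{8c^+(z)}{\sigma}.$$
By convexity $\hat z\in D$, and $\|\hat z-z\|\le2c^+(z)/\sigma$. Hence every $4$-Lipschitz function $\psi$ on $B_X$ satisfies

$$|\psi(\hat z)-\psi(z)|\le\pi_D(z),\qquad \inf_D\psi=\inf_{B_X}(\psi+\pi_D),\qquad \sup_D\psi=\sup_{B_X}(\psi-\pi_D). \tag{2.2}$$

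Fix $0<\eta\le1/3$ and put $J=\lceil\eta^{-6}\rceil$. Define
$$\beta_j(t)=\binom Jj\Big(\frac{1+t}2\Big)^j\Big(\frac{1-t}2\Big)^{J-j},\qquad p_\nu(t)=\sum_{j=0}^J\frac{\beta_j(t)}{\max\{\nu+1-2j/J,\ \eta\}}.$$
Then $0\le\beta_j\le1$ on $[-1,1]$. The polynomial $p_\nu$ is the Bernstein polynomial of the $\eta^{-2}$-Lipschitz function $1/\max\{\nu-t,\eta\}$. It therefore differs from that function by at most $\eta^{-2}J^{-1/2}\le\eta$ on $[-1,1]$.

**Lemma 2.2** *Let $T$ be a self-adjoint operator on $Z$ with $\|T\|\le1$ and $T\le\tau I$. Let $h\in Z$ and $0\le\rho\le1$. Then the numbers*
$$\sup_{\|z\|^2\le\rho}\big\{2\langle h,z\rangle+\langle Tz,z\rangle+\tau(\rho-\|z\|^2)\big\}\quad\text{and}\quad\inf_{\nu\ge\tau+\eta}\big\{\nu\rho+\langle p_\nu(T)h,h\rangle\big\}$$
*differ by at most $\eta(1+\|h\|^2)$.*

*Proof* Call the first number $v$, and put
$$\psi(\nu)=\nu\rho+\sup_{z\in Z}\{2\langle h,z\rangle-\langle(\nu I-T)z,z\rangle\}.$$
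The objective defining $v$ is concave. If $\rho>0$, Lagrange duality gives $v=\min_{\nu\ge\tau}\psi(\nu)$. Since $\psi(\nu+\eta)\le\psi(\nu)+\eta$, we obtain
$$v\le\inf_{\nu\ge\tau+\eta}\psi(\nu)\le v+\eta.$$
This also holds for $\rho=0$, by letting $\nu\to\infty$. For $\nu\ge\tau+\eta$ we have $\psi(\nu)=\nu\rho+\langle(\nu I-T)^{-1}h,h\rangle$ and $\|(\nu I-T)^{-1}-p_\nu(T)\|\le\eta$. □

A *family of rank $r$* is a finite set $\mathcal S$ of self-adjoint operators of norm at most one, given as explicit linear combinations of $r$ operators. Let $E\subset\mathbb R^r$ be the span of their coefficient vectors. We norm $E$ by taking the absolutely convex hull of these vectors as its unit ball.

Each $\lambda\in E$ defines an operator $S_\lambda$ with $\|S_\lambda\|\le|\lambda|$. Define $Q(z)\in E^*$ by $Q(z)(\lambda)=\langle S_\lambda z,z\rangle$. Then

$$|Q(z)|_*\le\|z\|^2,\qquad |Q(z)-Q(z')|_*=\max_{S\in\mathcal S}|\langle Sz,z\rangle-\langle Sz',z'\rangle|. \tag{2.3}$$

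Let $\Lambda$ be an $\eta$-net of the unit ball of $E$, contained in that ball, with $|\Lambda|\le(3/\eta)^r$.

Suppose that $\mathcal S$ acts on $X\oplus Y$, and write
$$S_\lambda=\begin{pmatrix}L_\lambda&M_\lambda^*\\ M_\lambda&T_\lambda\end{pmatrix},\qquad Q_0(y)=Q(0,y).$$
The *derived family* on $X$ is

$$\mathcal S'=\{L_\lambda,\ M_\lambda^*\beta_j(T_\lambda)M_\lambda:\ \lambda\in\Lambda,\ 0\le j\le J\}. \tag{2.4}$$

Its members have norm at most one. The operators $L_\lambda$ and $M_\lambda^*T_\lambda^jM_\lambda$ are homogeneous polynomials in $\lambda$ of degrees $1$ and $j+2$. Counting their coefficients, we may take the rank of $\mathcal S'$ to be

$$r'=\binom{r+J+2}{r}\le\min\{(J+3)^r,\ (r+1)^{J+2}\}. \tag{2.5}$$

Given a finite-dimensional subspace $W\subset Y$, we construct a larger subspace $U$. Put $N=\lceil9r/\eta^2\rceil$ and $s=(r+1)N+1$. For each $\lambda\in\Lambda$ and $j=1,\dots,s$, let $P_j$ be the projection onto
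$$\big(W+\operatorname{span}\{v_i^\lambda,\,T_\lambda v_i^\lambda:i<j\}\big)^\perp.$$
Let $v_j^\lambda=P_jv$, where $v$ answers the Rayleigh call for $P_jT_\lambda P_j$ with tolerance $\eta$. Finally put

$$U=W+\operatorname{span}\{v_j^\lambda,\,T_\lambda v_j^\lambda:\lambda\in\Lambda,\ j\le s\},\qquad \Delta=\operatorname{conv}Q_0(B_{U^\perp}), \tag{2.6}$$

and let $\tau(\lambda)=\sup_{t\in\Delta}t(\lambda)$.

The next lemma says that convex combinations of values taken outside $U$ are nearly attained by single vectors inside $U$.

**Lemma 2.3** *Let $t\in\Delta$, and let $G\subset Y$ be a subspace of dimension at most $r+1$. There is $w\in B_U$, orthogonal to $W+G$, with $|Q_0(w)-t|_*\le4\eta$.*

*Proof* We first show that for every $\mu\in E$ and every subspace $G'$ of dimension less than $s$, some $w\in B_U$ orthogonal to $W+G'$ satisfies

$$Q_0(w)(\mu)\ge t(\mu)-3\eta|\mu|. \tag{2.7}$$

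We may assume $|\mu|=1$. Choose $\lambda\in\Lambda$ within $\eta$ of $\mu$. The vectors $v_j^\lambda$ are orthogonal to $W$, mutually orthogonal, and mutually $T_\lambda$-orthogonal. The range of each $P_j$ contains $U^\perp$, so
$$\langle T_\lambda v_j^\lambda,v_j^\lambda\rangle\ge\tau(\lambda)-\eta\ge t(\lambda)-\eta.$$
Choose a unit vector $(a_j)\in\mathbb R^s$ such that $w=\sum_ja_jv_j^\lambda$ is orthogonal to $G'$. Then $\|w\|\le1$ and $Q_0(w)(\lambda)\ge t(\lambda)-\eta$. Replacing $\lambda$ by $\mu$ changes each side by at most $\eta$. This proves (2.7).

By John's theorem, $E^*$ has a Euclidean norm with $|\cdot|_*\le|\cdot|_2\le\sqrt r\,|\cdot|_*$. We choose $w_j$ and $t_j$ inductively for $j=1,\dots,N$, and write $e_j=\sum_{i\le j}(t_i-Q_0(w_i))$.

Let $\mu\in E$ represent the functional $(e_{j-1},\cdot)_2$. Choose $t_j$ with $|t_j-t|_*\le3\eta$ and $t_j(\mu)=t(\mu)-3\eta|\mu|$. Choose $w_j$ by (2.7) with
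$$G'=G+\sum_{i<j}\big(\mathbb Rw_i+\{T_\lambda w_i:\lambda\in E\}\big),$$
whose dimension is at most $(r+1)N<s$. Then
$$(e_{j-1},\,t_j-Q_0(w_j))_2\le0,\qquad |t_j-Q_0(w_j)|_2\le3\sqrt r.$$
It follows that $|e_N|_2^2\le9rN$.

Put $w=N^{-1/2}\sum_jw_j$. The orthogonality relations give $\|w\|\le1$ and $Q_0(w)=N^{-1}\sum_jQ_0(w_j)$. Hence $|Q_0(w)-t|_*\le3\eta+3\sqrt{r/N}\le4\eta$. □

The following lemma eliminates one quantifier. It shows that the generally nonconvex set $Q(x,B_Y)$ is nearly determined by finitely many linear and quadratic functions of $x$.

**Lemma 2.4** *Let $R\ge1$, and let $x,x'\in X$ have norms at most $R$. Let $V$ be a closed subspace of $Y$. Suppose that*

*(a) $M_\lambda(x-x')\perp T_\lambda^jU$ for $\lambda\in\Lambda$ and $0\le j\le J+1$;*

*(b) $|\langle Sx,x\rangle-\langle Sx',x'\rangle|\le\eta^2/(J+1)$ for $S\in\mathcal S'$;*

*(c) $V$ contains $T_\lambda^jU$ and $T_\lambda^jM_\lambda x'$ for $\lambda\in\Lambda$ and $0\le j\le J+1$.*

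*Then for every $y\in B_Y$ there is $y'\in B_V$ with*
$$y-y'\perp W,\qquad |Q(x,y)-Q(x',y')|_*\le21R^2\eta.$$

*Proof* Let $u$ be the projection of $y$ onto $U$, and put $\rho=1-\|u\|^2$. For a closed subspace $Z\subset U^\perp$ define
$$\Gamma(x,Z)=\{Q(x,u+z)+(\rho-\|z\|^2)t:\ z\in Z,\ \|z\|^2\le\rho,\ t\in\Delta\}.$$
This set lies in the ball of radius $2R^2$ in $E^*$. Since $0\in\Delta$, we have $Q(x,y)\in\Gamma(x,U^\perp)$.

*Step 1: $\Gamma(x,Z)$ is convex.* For $a\in[0,1]$ let $\bar z=az_1+(1-a)z_2$ and $\zeta=\sqrt{a(1-a)}\,(z_1-z_2)$. Then
$$aQ(x,u+z_1)+(1-a)Q(x,u+z_2)=Q(x,u+\bar z)+Q_0(\zeta),$$
and $Q_0(\zeta)\in\|\zeta\|^2\Delta$. Moreover,
$$\|\zeta\|^2+a(\rho-\|z_1\|^2)+(1-a)(\rho-\|z_2\|^2)=\rho-\|\bar z\|^2.$$
The claim follows from the convexity of $\Delta$.

*Step 2: comparison of $\Gamma(x,U^\perp)$ and $\Gamma(x',Z')$, where $Z'=V\cap U^\perp$.* Fix $\lambda\in\Lambda$ and omit it from the subscripts. Put $h=Mx+Tu$ and $h'=Mx'+Tu$. Both have norm at most $2R$.

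Let $P_Z$ be the projection onto $Z$ and $T_Z=P_ZT|_Z$. Then $T_Z\le\tau(\lambda)I$. By Lemma 2.2, the support function of $\Gamma(x,Z)$ at $\lambda$ is within $5R^2\eta$ of

$$Q(x,u)(\lambda)+\inf_{\nu\ge\tau(\lambda)+\eta}\big\{\nu\rho+\langle p_\nu(T_Z)P_Zh,P_Zh\rangle\big\}. \tag{2.8}$$

Write $P=P_{U^\perp}$ and $\widetilde T=T_{U^\perp}$. Since $Pv-v\in U$ for every $v$, induction shows that $\widetilde T^jPh'$ lies in the span of $T^iU$ for $i\le j+1$ and $T^iMx'$ for $i\le j$. By (c), it belongs to $Z'$ for $j\le J$. Thus (2.8) has the same value for $(x',Z')$ as for $(x',U^\perp)$.

Next let $e=h-h'=M(x-x')$. By (a), $T^je\in U^\perp$ for $j\le J+1$. Therefore $p_\nu(\widetilde T)Pe=p_\nu(T)e$, and this vector is orthogonal to both $U$ and $Tu$. Consequently
$$
\begin{aligned}
\langle p_\nu(\widetilde T)Ph,Ph\rangle-\langle p_\nu(\widetilde T)Ph',Ph'\rangle
&=\langle p_\nu(T)e,\,M(x+x')\rangle\\
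&=\langle M^*p_\nu(T)Mx,x\rangle-\langle M^*p_\nu(T)Mx',x'\rangle.
\end{aligned}
$$
The $J+1$ Bernstein coefficients of $p_\nu$ lie in $[0,1/\eta]$. By (b), the last difference is therefore at most $\eta$ in absolute value. Conditions (a) and (b) also give $|Q(x,u)(\lambda)-Q(x',u)(\lambda)|\le\eta$.

The two support functions thus differ by at most $12R^2\eta$ on $\Lambda$, and by at most $16R^2\eta$ on the unit ball of $E$. By Step 1 and separation, there are $y_0\in(u+Z')\cap B_Y$ and $t\in\Delta$ with
$$\big|Q(x,y)-Q(x',y_0)-(1-\|y_0\|^2)t\big|_*\le17R^2\eta.$$

*Step 3: return to a single vector.* Apply Lemma 2.3 to $t$ and
$$G=\mathbb Ry_0+\{M_\lambda x'+T_\lambda y_0:\lambda\in E\}.$$
With the resulting $w$, put $y'=y_0+(1-\|y_0\|^2)^{1/2}w$. Then $y'\in B_V$ and
$$Q(x',y')=Q(x',y_0)+(1-\|y_0\|^2)Q_0(w).$$
This gives the estimate. Finally, $y-y_0\perp U$ and $w\perp W$, so $y-y'\perp W$. □

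The last lemma serves the lower bounds. It shows that a quantifier can use a few quadratics to choose among very many.

**Lemma 2.5** *Let $\mathcal I=\{1,\dots,b\}^k$. For $\alpha\in\mathcal I$ let $q_\alpha$ be an $r$-tuple of normalized forms on $X$. Let $\phi:\mathbb R^r\to[0,1]$ be $L$-Lipschitz with $L\ge1$, and put $\phi^*(x)=\max_\alpha\phi(q_\alpha(x))$. There are finite direct sums $Y,Y'$ of copies of $X$, and functions $\Psi,\Psi'$, such that for $x\in B_X$,*
$$0\le\sup_{y\in B_Y}\Psi(x,y)-\phi^*(x)\le0.01,\qquad \Big|\sup_{y\in B_Y}\inf_{w\in B_{Y'}}\Psi'(x,y,w)-\phi^*(x)\Big|\le0.01.$$
*Here $\Psi$ and $\Psi'$ are $(2bkL)^{O(1)}$-Lipschitz functions of $4k+r$ and $r+8$ normalized forms, respectively. These Lipschitz functions do not depend on the $q_\alpha$.*

*Proof* Let $Y=\bigoplus_{j=1}^kX\otimes(\mathbb R^b)^{\otimes j}$. Write $y=k^{-1/2}(y_1,\dots,y_k)$ and $y_0=x$. On the last tensor factor define $\Sigma(v\otimes\mathbf e_i)=v$ and $\mathsf N(v\otimes\mathbf e_i)=i\,v\otimes\mathbf e_i$. Put
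$$\mathrm{err}_j=\|\Sigma y_j-y_{j-1}\|^2+\min_{1\le i\le b}\|(\mathsf N-i)y_j\|^2.$$
This is a fixed function of the four forms $\|\Sigma y_j-y_{j-1}\|^2$, $\|y_j\|^2$, $\langle\mathsf Ny_j,y_j\rangle$ and $\|\mathsf Ny_j\|^2$.

Define $\mathbf q(\sum_\alpha v_\alpha\otimes\mathbf e_\alpha)=\sum_\alpha q_\alpha(v_\alpha)$, a tuple of normalized forms. With $\xi=(900Lk\sqrt b)^{-1}$, put

$$\Psi(x,y)=\phi(\mathbf q(y_k))-\max_{j\le k}\min\{1,\ \xi^{-2}\mathrm{err}_j\}. \tag{2.9}$$

The choice $y_j=y_{j-1}\otimes\mathbf e_{\alpha_j}$ gives $y\in B_Y$ and $\Psi=\phi(q_\alpha(x))$. If some $\mathrm{err}_j\ge\xi^2$, then $\Psi\le0$.

In the remaining case, each $y_j$ can be written as $v\otimes\mathbf e_{\alpha_j}+v'$ with $\|v'\|\le\xi$ and $\|v-y_{j-1}\|\le(1+\sqrt b)\xi$. Hence
$$\|y_k-x\otimes\mathbf e_\alpha\|\le3k\sqrt b\,\xi=\frac1{300L}.$$
It follows that $\Psi\le\phi(q_\alpha(x))+0.01$. Normalizing the forms gives the stated Lipschitz constant.

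The maximum in (2.9) is itself of the type $\phi^*$, in the variable $(x,y)/\sqrt2$, with $k$ tuples of four forms. Apply the first part to it with $(b,k,r)$ replaced by $(k,1,4)$. This represents the maximum within $0.01$ as a supremum over a new variable $w$, using eight forms. Substitution in (2.9) gives $\Psi'$. □

## 3 Main results

We first prove the reduction theorem, then apply it to the SEP, and finally prove the lower bounds. Throughout, $0<\varepsilon\le1/2$.

**Theorem 3.1** (Reduction theorem) *Let $q=(q_1,\dots,q_m)$ be normalized quadratics on $Y_1\oplus\dots\oplus Y_d$. A deterministic algorithm finds finite-dimensional subspaces $V_l\subset Y_l$, and the restriction of $q$ to their direct sum, with the following property.*

*Let $\Phi:\mathbb R^m\to\mathbb R$ be any $L$-Lipschitz function, and let each $\mathrm{op}_l$ be $\inf$ or $\sup$. Put*
$$F_l(x_1,\dots,x_l)=\mathop{\mathrm{op}_{l+1}}_{x_{l+1}\in B_{Y_{l+1}}}\cdots\mathop{\mathrm{op}_d}_{x_d\in B_{Y_d}}\Phi(q(x_1,\dots,x_d)),$$
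*and define $F_l^V$ in the same way with the balls $B_{V_i}$. Then*

$$|F_l-F_l^V|\le L\varepsilon\quad\text{on }B_{V_1}\times\dots\times B_{V_l},\qquad0\le l\le d. \tag{3.1}$$

*The cost and the dimensions of the $V_l$ are at most*

$$\varepsilon^{-O(m)}\quad(d=1),\qquad \exp\big(\varepsilon^{-O(m)}\big)\quad(d=2),\qquad \exp\Big((m+1)^{\varepsilon^{-O_d(1)}}\Big)\quad(d\ge3). \tag{3.2}$$

*Proof* The algorithm has a backward pass and a forward pass.

*Backward pass.* At level $l$ we have a family $\mathcal S_l$ of rank $r_l$ on $Y_1\oplus\dots\oplus Y_l$, a tolerance $\delta_l$, and finite-dimensional subspaces $W_{l,i}\subset Y_i$ for $i\le l$. At level $d$, take the operators of $q_1,\dots,q_m$, with $r_d=m$ and $\delta_d=\varepsilon$. Let $W_{d,i}$ be spanned by the $Y_i$-components of their linear terms.

For $l=d,\dots,1$, apply the construction (2.6) to $\mathcal S_l$ with
$$X=Y_1\oplus\dots\oplus Y_{l-1},\qquad Y=Y_l,\qquad W=W_{l,l},\qquad \eta=\eta_l=\frac{\delta_l}{21d}.$$
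Call the resulting objects $U_l,\Lambda_l,J_l$. Put $\mathcal S_{l-1}=\mathcal S_l'$ and $\delta_{l-1}=\eta_l^2/(J_l+1)$. For $i<l$, obtain $W_{l-1,i}$ by adding to $W_{l,i}$ the $Y_i$-components of $M_\lambda^*T_\lambda^jU_l$, for $\lambda\in\Lambda_l$ and $0\le j\le J_l+1$.

*Forward pass.* For $l=1,\dots,d$, using the operators of level $l$, put
$$V_l=\sum_{\lambda\in\Lambda_l}\ \sum_{j=0}^{J_l+1}T_\lambda^j\big(U_l+M_\lambda(V_1\oplus\dots\oplus V_{l-1})\big).$$

*Correctness.* For $x,x'\in B_{Y_1}\times\dots\times B_{Y_l}$, write $x\sim_lx'$ if
$$x_i-x_i'\perp W_{l,i}\quad(i\le l),\qquad |\langle Sx,x\rangle-\langle Sx',x'\rangle|\le\delta_l\quad(S\in\mathcal S_l).$$
We show by downward induction that

$$x\sim_lx',\quad x'\in B_{V_1}\times\dots\times B_{V_l}\quad\Longrightarrow\quad|F_l(x)-F_l^V(x')|\le L\varepsilon. \tag{3.3}$$

For $l=d$ this holds because $|q_i(x)-q_i(x')|\le\varepsilon$ for all $i$.

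Assume (3.3) at level $l$, and let $x,x'$ satisfy its hypotheses at level $l-1$. Lemma 2.4 applies with $R=\sqrt d$ and $V=V_l$. By (2.3), every $y\in B_{Y_l}$ has a partner $y'\in B_{V_l}$ with $(x,y)\sim_l(x',y')$.

Now apply Lemma 2.4 with $x,x'$ interchanged and $V=Y_l$. It shows that every $y'\in B_{V_l}$ has such a partner $y\in B_{Y_l}$. By induction, partners satisfy $|F_l(x,y)-F_l^V(x',y')|\le L\varepsilon$. The two suprema therefore differ by at most $L\varepsilon$, and so do the two infima. This proves (3.3), and the case $x=x'$ is (3.1).

*Cost.* The smallest of the $\eta_l$ is $\eta_1$, and $\eta_1\ge\varepsilon^{O_d(1)}$. The largest rank used is $r_1$. Put $\mathcal N=(3/\eta_1)^{r_1}$. For $l\ge1$, the numbers $r_l$, $J_l$, $|\Lambda_l|$ and the number of Rayleigh calls at level $l$ are all $\mathcal N^{O(1)}$.

An operator $S_\lambda$ of level $l-1$ is a linear combination of at most $r_{l-1}$ members of $\mathcal S_{l-1}$. Each member needs at most $J_l+2$ applications of operators of level $l$. Each of the $2d$ stages therefore multiplies the largest dimension, and the cost of one application, by at most $\mathcal N^{O(1)}$. The total cost and all dimensions are $\mathcal N^{O(d)}$.

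If $d=1$, then $r_1=m$. If $d=2$, the first bound in (2.5) gives $r_1\le\varepsilon^{-O(m)}$. For general $d$, the second bound in (2.5) gives
$$r_1+1\le(m+1)^{\prod_{l\ge2}(J_l+3)}\le(m+1)^{\varepsilon^{-O_d(1)}}.$$
These estimates yield (3.2). □

**Theorem 3.2** (The SEP without (A1)–(A4)) *Under (Q1) and (Q2), a deterministic algorithm of cost $\exp((\sigma\varepsilon)^{-O(m)})$ computes $\mathcal R_*$ within $\varepsilon$ and finds $(x,u)\in C\times K$ with $\mathcal R(x,u)\le\mathcal R_*+\varepsilon$. In particular, if $\Omega\ne\emptyset$, then*
$$\|Ax-u\|^2\le\varepsilon,\qquad f(x,y)\ge-\varepsilon\quad\forall y\in C,\qquad g(u,v)\ge-\varepsilon\quad\forall v\in K.$$

*Proof* Let $H=H_1\oplus H_2$ and $D=C\times K\subset B_H$. For $z=(x,u)$ and $z'=(y,v)$ in $B_H$, put
$$F(z,z')=\max\{\|Ax-u\|^2,\ -f(x,y),\ -g(u,v)\}.$$
This function is $4$-Lipschitz in each variable. Extend $\mathcal R$ to $B_H$ by $\mathcal R(z)=\sup_{z'\in D}F(z,z')$. By (2.2), the function $\widetilde F(z,z')=F(z,z')+\pi_D(z)-\pi_D(z')$ satisfies
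$$\sup_{z'\in B_H}\widetilde F(z,z')=\mathcal R(z)+\pi_D(z),\qquad \inf_{z\in B_H}\sup_{z'\in B_H}\widetilde F(z,z')=\mathcal R_*.$$

The function $\widetilde F$ is an $(18/\sigma)$-Lipschitz function of at most $2m+1$ normalized quadratics. Apply Theorem 3.1 with $d=2$ and tolerance $\sigma\varepsilon/72$, so that the error in (3.1) is at most $\varepsilon/4$.

The reduced problem on $B_{V_1}\times B_{V_2}$ is known explicitly. A grid search finds its value and a minimizer $z$, both within $\varepsilon/2$, without further calls. By (3.1) with $l=0,1$ and by (2.2),
$$\mathcal R(\hat z)\le\mathcal R(z)+\pi_D(z)\le\mathcal R_*+\varepsilon.$$
Return $\hat z$ and the computed value. □

**Theorem 3.3** (The SEP with (A4) alone) *Suppose that (Q1) and (Q2) hold and that $f,g$ satisfy (A4) on $C,K$. Then the conclusion of Theorem 3.2 can be reached at cost $(m/\sigma\varepsilon)^{O(m^2)}$.*

*Proof* We use convexity to replace each inner supremum by an infimum. Write
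$$-f(x,y)-\pi_C(y)=\psi(q(x,y)),$$
where $q$ consists of at most $m$ normalized quadratics and $\psi$ is $L$-Lipschitz with $L=9/\sigma$. Put $t=\varepsilon/(4L)$ and $\gamma_f(x)=\sup_{y\in C}(-f(x,y))$. For $x,y\in C$ define
$$\ell_f(x,y)=-f(x,y)+\frac1t\Big[f(x,y)+\sup_{\|h\|\le1}\psi\big(q(x,y)+t\,\partial_yq(x,y)h\big)\Big].$$
The argument of $\psi$ differs from $q(x,y+th)$ by at most $t^2$ in each coordinate.

Take $h=y'-y$ with $y'\in C$. Then (A4) gives $\ell_f(x,y)\ge-f(x,y')-Lt$. Conversely, $y+th\in B_{H_1}$ whenever $\|h\|\le1$, so by (2.2) the supremum above is at most $\gamma_f(x)+Lt^2$. Letting $-f(x,y)$ approach $\gamma_f(x)$, we obtain
$$\Big|\inf_{y\in C}\ell_f(x,y)-\gamma_f(x)\Big|\le\varepsilon/4.$$
Define $\ell_g$ in the same way, and put $\ell(z,z')=\max\{\|Ax-u\|^2,\ell_f(x,y),\ell_g(u,v)\}$. Then

$$\Big|\inf_{z'\in D}\ell(z,z')-\mathcal R(z)\Big|\le\varepsilon/4\qquad(z\in D). \tag{3.4}$$

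Let $\mathsf G$ be the Gram matrix of the gradients $\nabla_yq_i(x,y)$. The set $\{\partial_yq(x,y)h:\|h\|\le1\}$ is the image of the Euclidean unit ball under $\mathsf G^{1/2}$. Each entry of $\mathsf G/4$ is a normalized quadratic whose operator costs $O(1)$ products. Thus $\ell$ is a function of $O(m^2)$ normalized quadratics. Since $\|\mathsf G^{1/2}-\mathsf G'^{1/2}\|\le\|\mathsf G-\mathsf G'\|^{1/2}$, a change of at most $\delta$ in these quadratics changes $\ell$ by $O(L\delta/t+L\sqrt{m\delta})$.

Apply Theorem 3.1 with $d=1$, $Y_1=H\oplus H$ and tolerance $\varepsilon'$ to these quadratics together with the constraints of $D\times D\subset B_{Y_1}$. Fix $\zeta\in D\times D$, and take $\Phi$ to be the distance from the values of the quadratics at $\zeta$. By (3.1), any $\varepsilon'$-net of $B_{V_1}$ contains a point $\zeta'$ at which all of them are within $4\varepsilon'$ of those values. At $\hat\zeta'\in D\times D$ they are then within $O(\varepsilon'/\sigma)$.

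For a suitable $\varepsilon'=(\sigma\varepsilon/m)^{O(1)}$, the best of the points $\hat\zeta'$ therefore minimizes $\ell$ over $D\times D$ within $\varepsilon/2$. These points lie in the span of $V_1$ and the given strictly feasible point, so evaluating them needs only $O(m^2)$ further products. Now (3.4) and (3.2) give the result. □

**Corollary 3.1** *Suppose that the spaces have total dimension $n<\infty$, and let $0<\omega\le1/2$. The conclusions of Theorems 3.1–3.3 can be reached with probability at least $1-\omega$, without Rayleigh calls, using $N\log(n/\omega)$ matrix–vector products. Here $N$ is a bound of the form stated in the respective theorem.*

*For fixed $m,d,\sigma,\varepsilon$, the remaining work is $O(n\log(n/\omega))$ operations of exact real arithmetic and a bounded number of evaluations of the given Lipschitz functions.*

*Proof* Every Rayleigh call concerns an operator of norm at most one and has tolerance at least $\eta_1$. Use Lemma 2.1 and a union bound over the calls. The nets depend only on the fixed parameters. Projections and orthogonalizations involve a bounded number of vectors, and the final search takes place in bounded dimension. □

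**Theorem 3.4** (Lower bounds) *There is an absolute constant $c>0$ such that the following hold for deterministic algorithms in separable infinite-dimensional spaces, even if products are free and Rayleigh calls are exact.*

*(i) Let $m\ge11$, $\sigma=1/16$ and $\varepsilon\le\varepsilon_0(m)$. Suppose that an algorithm finds a point with $\mathcal R\le\varepsilon$ for every SEP with $\Omega\ne\emptyset$ that satisfies (Q1), (Q2) and (A1)–(A3) with at most $m$ quadratics. Then it makes at least $\exp(\varepsilon^{-cm})$ Rayleigh calls on some such problem.*

*(ii) Let $m\ge11$ and $d\ge3$, and let $\varepsilon$ be sufficiently small. Suppose that an algorithm computes the value $F_0$ of Theorem 3.1 within $\varepsilon$ for every instance with $1$-Lipschitz $\Phi$. Then it makes at least $\exp\exp(\varepsilon^{-c})$ Rayleigh calls on some instance.*

*Proof* *Step 1: a hidden pair.* Let $\mathcal I=\{1,\dots,b\}^k$. By Hoeffding's inequality and greedy selection, there is $\Theta\subset\{-1,1\}^{\mathcal I}$ with
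$$|\Theta|\ge e^{b^k/8},\qquad \frac1{|\mathcal I|}\sum_\alpha\theta_\alpha\theta'_\alpha\le\frac12\quad\text{for distinct }\theta,\theta'\in\Theta.$$

Let $X=\ell^2$. An instance is specified by a set of labels $\mathcal P\subset\Theta\times\{1,2\}$ and orthonormal vectors $h_{\theta,i}\in X$, one for each label in $\mathcal P$. Let $\Pi_{\theta,i}$ be the projection onto $\mathbb Rh_{\theta,i}$. Summing over labels in $\mathcal P$, put
$$\Pi_i=\sum_\theta\Pi_{\theta,i},\qquad S_\alpha=\sum_{\theta,i}\theta_\alpha\Pi_{\theta,i}.$$
Call $\theta$ *double* if both of its labels belong to $\mathcal P$. For $x\in B_X$ let
$$\chi_0(x)=\max\{0,\ \tfrac12-\|\Pi_1x\|^2,\ \tfrac12-\|\Pi_2x\|^2\},\qquad \chi(x)=\max\Big\{\chi_0(x),\ \max_\alpha\big(1-|\langle S_\alpha x,x\rangle|\big)\Big\}.$$

If $\theta$ is double, then $\chi$ vanishes at $(h_{\theta,1}+h_{\theta,2})/\sqrt2$. On the other hand,

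$$\chi(x)\ge0.08\quad\text{if }x\perp h_{\theta,1},h_{\theta,2}\text{ for every double }\theta. \tag{3.5}$$

To see this, put $a_i=\|\Pi_ix\|^2$. If some $a_i<0.4$, then $\chi(x)>0.1$. Otherwise the choice of $\Theta$ gives
$$\frac1{|\mathcal I|}\sum_\alpha\langle S_\alpha x,x\rangle^2\le a_1^2+a_2^2+a_1a_2\le1-a_1a_2\le0.84<0.92^2,$$
which proves (3.5).

*Step 2: the instances.* Apply Lemma 2.5 with $r=1$, $q_\alpha(x)=\langle S_\alpha x,x\rangle$ and $\phi(t)=\max\{0,1-|t|\}$. Put
$$G=\max\{\chi_0,\Psi-0.01\},\qquad G'=\max\{\chi_0,\Psi'-0.01\}.$$
Then $0\le G\le1$. Both $\sup_yG(x,y)$ and $\sup_y\inf_wG'(x,y,w)$ are nonnegative and lie between $\chi(x)-0.02$ and $\chi(x)$.

For (i), let $H_1=X\oplus Y$ and $C=\frac14(B_X\times B_Y)$. Let $H_2=X$, $K=\frac12B_X$, $A=0$ and $g=0$. Define
$$f\big(\tfrac14(x,y),\tfrac14(x',y')\big)=-\kappa\min\{G(x,y'),\ \|x-x'\|^2\},$$
where $\kappa=(2bk)^{-O(1)}$ is chosen so that (Q2) holds. The problem uses $4k+7$ quadratics and satisfies (Q1) with $\sigma=1/16$.

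The bifunction $f$ is continuous, nonpositive and zero on the diagonal, so it satisfies (A1)–(A3). Since $\sup_{x'\in B_X}\|x-x'\|^2\ge1$, its term in (1.3) equals $\kappa\sup_{y'}G(x,y')$. Thus $\Omega\ne\emptyset$ if a double exists. A point whose component $x$ is as in (3.5) has residual at least $0.06\kappa$.

For (ii), take $b=2$ and the value $\inf_x\sup_y\inf_w\kappa G'$, where $\kappa=(2k)^{-O(1)}$ makes the outer function $1$-Lipschitz. This uses eleven forms. The value is $0$ if a double exists, and at least $0.06\kappa$ otherwise. Further blocks and quadratics can be left unused.

*Step 3: the adversary.* In both constructions, every space has the form $X\otimes\mathbb R^N$. Every data operator, coordinate projection and inclusion has the form

$$\sum_{(\theta,i)\in\mathcal P}\Pi_{\theta,i}\otimes\mathsf S(\theta,i)+(I-\Pi_1-\Pi_2)\otimes\mathsf S(0), \tag{3.6}$$

where the matrices do not depend on $\mathcal P$ or on the vectors $h_{\theta,i}$.

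We choose the instance while the algorithm runs. We maintain a finite-dimensional subspace $X_0\subset X$. It contains the vectors $h_{\theta,i}$ chosen so far and the $X$-components of all vectors appearing in queries or answers, including the vectors that define finite-rank operators. All later vectors $h_{\theta,i}$ will be orthogonal to $X_0$ and will have a previously unused $\theta$.

Under this promise, the spaces $X_0\otimes\mathbb R^N$ reduce the operators (3.6), and the restrictions to them are already determined. This answers every product.

Consider a Rayleigh call for an operator $T$. On $X_0^\perp\otimes\mathbb R^N$ its finite-rank terms vanish. There $T$ acts by known symmetric matrices $\mathsf T(\theta,i)$ and $\mathsf T(0)$, as in (3.6). Among the labels with unused $\theta$, choose one for which the top eigenvalue of $\mathsf T(\theta,i)$ is largest, and add it to $\mathcal P$.

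Choose two orthonormal vectors in $X_0^\perp$. Make the first $h_{\theta,i}$, leave the second unlabelled, and add both to $X_0$. Return a maximizer of $\langle Tv,v\rangle$ on the unit ball of the enlarged space $X_0\otimes\mathbb R^N$. By the choice of the label, it is a maximizer on the whole ball for every later completion of the instance.

Each Rayleigh call uses one element of $\Theta$. Suppose that the algorithm stops after fewer than $|\Theta|$ calls, and add the components of its output to $X_0$. We may now leave $\mathcal P$ as it is, with no double. We may instead make an unused $\theta$ double, with both of its vectors in $X_0^\perp$. Both completions agree with all the answers.

In (i), the second completion is solvable, but the output has residual at least $0.06\kappa$. In (ii), the two values differ by at least $0.06\kappa$. Hence at least $e^{b^k/8}$ calls are needed whenever $\varepsilon<0.03\kappa$.

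For (i), take $k=\lfloor(m-7)/4\rfloor\ge m/14$ and $b=\lfloor\varepsilon^{-c_0}\rfloor$. For (ii), take $k=\lfloor\varepsilon^{-c_0}\rfloor$. If the absolute constant $c_0>0$ is small enough, then $\varepsilon<0.03\kappa$ in the stated ranges, and both bounds follow. □

**Remark 3.1** The factor $\log n$ in Corollary 3.1 cannot be removed. At a small fixed accuracy, randomized algorithms already need a constant multiple of $\log n$ products for Example 1.2, by [22].

**Remark 3.2** Three blocks arise in bilevel problems. Consider an equilibrium problem for a further bifunction $h$ of type (Q2) over the solutions of the SEP. Penalizing the test point by $\rho\mathcal R$, with $\rho>0$ fixed, leads to
$$\inf_{z\in D}\ \sup_{z'\in D}\ \inf_{z''\in D}\ \max\{F(z,z'),\ -h(z,z')-\rho F(z',z'')\}.$$
After scaling and applying (2.2), this value is covered by Theorem 3.1.

**Remark 3.3** If $\Omega\ne\emptyset$, running Theorem 3.2 with $\varepsilon\to0$ gives a sequence whose residual tends to zero. Each of its strong cluster points solves the SEP. In finite dimension, its distance from the set of solution pairs tends to zero. We do not claim that the sequence itself converges.

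**Example 3.1** Consider Examples 3.1 and 3.2 of [1]. Intersect their unbounded sets with balls of radius at least $2$ about the origin. This does not change the infima over the test variables, so it only restricts the solutions to those balls. After scaling, (Q1) and (Q2) hold and Theorem 3.2 applies. In the second example, the solution stated in [1] corresponds to a ball $K$ of radius $\sqrt2$. With the printed radius $2$ the problem has no solution, and Theorem 3.2 detects $\mathcal R_*>0$ once $\varepsilon$ is small.

## 4 Conclusion

Under (Q1) and (Q2), the SEP can be solved to any prescribed residual accuracy at a cost independent of the dimension, without imposing (A1)–(A4). For fixed $m\ge11$ and deterministic algorithms, (A4) is the condition that separates polynomial from exponential dependence on the accuracy. A third quantifier block adds one more exponential, and further blocks do not.

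The constants are large and the reduced problem is solved by exhaustive search, so these are complexity results rather than practical methods. The lower bounds use nonlinear functions of quadratics. Their analogues for purely quadratic bifunctions, and for randomized algorithms, are not settled here.
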